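# A classification of tractable coherent structural nested models for binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural nested mean models (SNMMs) describe how the effect of a time-varying treatment depends on a subject's history. With a binary outcome, one wants an SNMM that admits g-estimation and has a coherent likelihood, in which the causal and nuisance parameters vary independently. Wang, Meng, Richardson and Robins constructed such a likelihood for the multiplicative SNMM, at a cost that is in general exponential in the number of time points. We prove that no choice of nuisance parameters removes this cost, and we determine the SNMMs that avoid it. Every combination of effect scale and reference rule obeys a dichotomy. Either a coherent likelihood can be computed in one pass along the subject's own history, for arbitrary covariates, or coherence requires exponentially many blip values and is PSPACE-hard even with one causal parameter. Exactly four combinations of the first kind admit g-estimation: two multiplicative optimal-regime models and two switch relative risk models. All four are nonregular at the causal null. We show that this is unavoidable, even for parameterizations that are not of nested form. Regularity can be restored by excluding risks near one, and we find the order of the resulting trade-off.

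## 1. Introduction

Many biomedical studies assign a treatment repeatedly and record a binary outcome at the end. A mobile health trial, for instance, may decide on each of ninety days whether to send a prompt, and then record whether the participant has stopped smoking. The structural nested mean models (SNMMs) of Robins (1994) describe such a study through *blips*. A blip is the effect of one treatment decision, given the past, when later treatments follow a reference regime.

Binary outcomes have been a persistent obstacle for these models (Robins, 2000; Vansteelandt and Joffe, 2014). The logistic SNMM keeps risks between zero and one, but known randomization probabilities do not yield an unbiased estimating equation for it. The additive and multiplicative SNMMs can be fitted by g-estimation, but their blips may contradict the conventional nuisance models.

For a single treatment, Richardson et al. (2017) removed the contradiction by using the odds product as the nuisance parameter. Yin et al. (2022) allowed more general treatments, and Evans and Didelez (2024) developed parameterizations for a broad range of causal models. The closest work to ours is Wang et al. (2023). For binary time-varying covariates, they obtained a variation independent, or *coherent*, parameterization of the multiplicative SNMM, and showed that the additive SNMM has none. With $K+1$ treatment times, their generalized odds product involves $2^{2K+1}$ risks, so they use a Markov assumption and a Monte Carlo approximation to evaluate the likelihood. This leaves open whether a better nuisance parameter exists, and whether the multiplicative SNMM is the right model to start from.

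We answer both questions. We allow every continuous monotone effect scale, and every reference regime that chooses treatment as a function of the current blip. Theorem 1 gives a simple necessary and sufficient condition for a tractable coherent likelihood. The multiplicative SNMM fails it, whatever nuisance parameters are used. Theorem 2 shows that exactly four SNMMs satisfy the condition and admit g-estimation. In particular, an analyst who wants relative risks should take the regime that maximizes $P(Y=1)$ as the reference. One who wants "never treat" as the reference should use the switch relative risk. Theorem 3 shows that the nonregularity of these models cannot be repaired by leaving the class of SNMMs, and Theorem 4 gives a smooth compromise.

The ingredients of the four models are known. Optimal-regime SNMMs are due to Murphy (2003) and Robins (2004). The switch relative risk goes back to Sheps (1958) and van der Laan et al. (2007). For a single treatment, Huitfeldt et al. (2021) discuss effect measures that map the unit interval to itself, and measures that are affine. Our contribution is the dichotomy, the classification and the lower bounds. The hardness proofs build on Shamir (1992), in the spirit of results on games against nature and decision processes (Papadimitriou, 1985; Mundhenk et al., 2000). Emerson (2026) studies the complexity of a different compatibility problem, for two succinctly encoded conditional distributions.

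Section 2 sets out the framework, Section 3 states the results on parameterization, and Section 4 gives their consequences for estimation. Section 5 is a discussion. Proofs are in the Supplementary Material, which follows the references.

## 2. Framework and problem description

### 2.1 Review of the coherent multiplicative SNMM

At times $k=0,\dots,K$ we observe a covariate $L_k$ and then a binary treatment $A_k$. The binary outcome $Y$ is observed last. Write $H_k=(\bar L_k,\bar A_{k-1})$, where a bar denotes history. We assume sequential ignorability and positivity, and condition on $L_0$ unless it is displayed.

The treatment probabilities factor out of the likelihood. We use the word *law* for the remaining factors: strictly positive densities $\eta_k(l\mid h,a)$ of $L_{k+1}$ given $(H_k,A_k)=(h,a)$, and risks
$$p(h,a)=P(Y=1\mid H_K=h,A_K=a)\in(0,1).$$
For a regime $g$, possibly dynamic or randomized, $E_g$ denotes expectation under the g-formula. The *g-null* states that $E_gY$ is the same for all $g$. Our constructions allow arbitrary covariates. Our lower bounds concern one binary covariate per time point unless stated otherwise.

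The multiplicative blip $\theta_k(h)$ is the log relative risk for treatment at time $k$, given $H_k=h$, when no treatment is given afterwards. Wang et al. (2023) combine these blips with the covariate law, analogous contrasts for the covariates, and the generalized odds product $\prod_{h,a}p(h,a)/\{1-p(h,a)\}$. The resulting parameters range over a product set and determine the law. Recovering a single risk from them requires solving an equation that involves every history.

### 2.2 Structural nested mean models: Scales and reference rules

A *scale* is a continuous function $B(p_0,p_1)$ on $(0,1)^2$ that is zero on the diagonal, strictly decreasing in $p_0$ and strictly increasing in $p_1$. A *reference rule* is a measurable function $w$ from the range of $B$ to $[0,1]$. The reference regime treats with probability $w(\theta)$ when the current blip is $\theta$. We call $(B,w)$ a *scheme*.

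Starting from $Q_K=p$, a scheme defines blips by the backward recursion
$$
\begin{aligned}
\theta_k(h)&=B\{Q_k(h,0),Q_k(h,1)\},\\
V_k(h)&=[1-w\{\theta_k(h)\}]\,Q_k(h,0)+w\{\theta_k(h)\}\,Q_k(h,1),\\
Q_{k-1}(h,a)&=\int V_k(h,a,l)\,\eta_{k-1}(l\mid h,a)\,dl .
\end{aligned}\tag{1}
$$
Thus $V_k(h)$ is the risk if the reference regime is followed from time $k$ onwards. We call $\mu=V_0$ the *reference risk*. A value of $\mu$ is *compatible* with given blips if some law has both.

The usual additive, multiplicative and logistic SNMMs have $w\equiv0$. Optimal-regime SNMMs, which underlie A-learning, have $w(\theta)=1(\theta>0)$ or $w(\theta)=1(\theta<0)$.

On the contour $\{B=\theta\}$, the quantity $v=\{1-w(\theta)\}p_0+w(\theta)p_1$ identifies the point and ranges over an open interval $D(\theta)\subseteq(0,1)$; see Lemma S1. Write $p_a=T_a(\theta,v)$ for the inverse map. We call the scheme **free** if
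$$D(\theta)=(0,1)\quad\text{for every }\theta.\tag{2}$$
The logistic SNMM is free. The multiplicative and additive SNMMs are not: for $\theta>0$ their intervals are $(0,e^{-\theta})$ and $(0,1-\theta)$.

### 2.3 Coherent models and their cost

A *coherent model* for a class $\mathcal C$ of blip functions is a family of laws $P_{\theta,\nu}$, indexed by $(\theta,\nu)\in\mathcal C\times\mathcal N$, such that $P_{\theta,\nu}$ has blips $\theta$. The nuisance set $\mathcal N$ is arbitrary. We do not require the family to be smooth, identified or saturated, and its covariate law may depend on $\theta$.

We use two measures of cost.

* The model *reads at most $q$ blips* if each likelihood factor, $\eta_k(l\mid h,a)$ or $p(h,a)$, can be computed from $\nu$ and at most $q$ adaptively chosen blip values. All other computation is free of charge.
* The model is *polynomial-time* if the blips are given by a Boolean circuit or a list of coefficients, $\nu$ ranges over strings of polynomial length, and each factor can be computed to within $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

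A scheme is **tractable** if, for each $K$, it has a coherent model for all blip functions that contains g-null laws of every risk and reads a number of blips polynomial in $K$.

Results about the first measure are unconditional. Those about the second assume $\mathrm{MA}\ne\mathrm{PSPACE}$. Here PSPACE consists of the problems solvable with polynomial memory, and $\mathrm{MA}\supseteq\mathrm{NP}$ consists of those with short certificates that can be checked in randomized polynomial time. Equality would collapse the polynomial hierarchy (Arora and Barak, 2009).

## 3. Tractable parameterizations of binary SNMMs

### 3.1 The cost of coherence: Two time points

Consider the multiplicative SNMM with $K=1$. Suppose that $\theta_0=0$, and that the second treatment quadruples the risk when $A_0=1$. The risk under treatments $(1,0)$ is then below $1/4$. Since $\theta_0=0$, so is the risk under $(0,0)$. The likelihood of a subject who is never treated must therefore take account of blips on a branch that this subject did not enter. With many time points there are exponentially many such branches.

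Now keep the relative risk scale, but let the reference regime choose the treatment with the larger risk. Then $V_k(h)=\max_aQ_k(h,a)$, and a departure from the reference multiplies the risk by a factor of at most one. No blip can restrict an earlier risk. Condition (2) expresses this property.

### 3.2 The cost of coherence: The general case

For a value $\theta^*$ and a $\{0,1\}$-valued function $x$ of $H_K$, let $\theta^x$ denote the blips
$$\theta_0=\dots=\theta_{K-1}=0,\qquad \theta_K=\theta^*x(H_K).\tag{3}$$

**Theorem 1.** *A scheme is tractable if and only if it is free. More precisely:*

*(a) Suppose the scheme is free, and let the covariates be arbitrary. Take any blips $\theta$, any $\mu\in(0,1)$, and any strictly positive conditional densities $f_k^0(l\mid h,a)$ and $f_k^1(l\mid h,a)$ for $k<K$. Set $V_0=\mu$ and*
$$
Q_k=T_{a_k}(\theta_k,V_k),\qquad \eta_k=Q_kf_k^1+(1-Q_k)f_k^0,\qquad V_{k+1}=\frac{Q_kf_k^1}{\eta_k},\tag{4}
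$$
*ending with $p=Q_K$. The map $(\theta,\mu,f^0,f^1)\mapsto(\eta,p)$ is a bijection onto the set of all laws, and the resulting law has blips $\theta$ and reference risk $\mu$. A subject's likelihood uses only the $K+1$ blips along that subject's history.*

*(b) Suppose the scheme is not free. Choose $\theta^*$ and $v\in(0,1)$ such that $v$ is at distance $\delta>0$ from $D(\theta^*)$. If $K\ge1$ and a coherent model for the blips (3) contains a g-null law with risk $v$ and reads at most $q$ blips, then*
$$q+1\ge\frac{\delta\,2^K}{K+1}.$$

*(c) In the setting of (b), given a circuit for $x$, it is PSPACE-hard to distinguish the case that $v$ is compatible with $\theta^x$ from the case that every compatible $\mu$ has $|\mu-v|\ge\delta$. Unless $\mathrm{MA}=\mathrm{PSPACE}$, no polynomial-time coherent model for (3) attains every compatible reference risk to within $\delta/3$.*

In (4), $f_k^y$ is the covariate density among subjects whose outcome would be $y$ if they followed the reference regime after time $k$. Likelihoods for structural nested failure time models condition on a counterfactual outcome in a similar way (Lok et al., 2004).

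One may instead keep $\eta$ as a nuisance parameter, together with arbitrary functions $\phi_k(h,a,l)$ that vanish at a fixed value of $l$. Then put
$$V_{k+1}=\operatorname{expit}(c+\phi_k),\qquad\text{where $c$ solves}\quad\int\operatorname{expit}(c+\phi_k)\,\eta_k\,dl=Q_k.\tag{5}$$
This also gives a bijection and reads the same blips. Robins and Rotnitzky (2004) solve for an intercept in this way in logistic structural mean models.

For the multiplicative SNMM, letting $\theta^*\to\infty$ in (b) gives a simple statement. If a coherent model for all blips reads at most $q$ of them, then each of its g-null laws has risk at most $(K+1)(q+1)2^{-K}$. Such a model can be cheap only if, under the null, the outcome is exponentially rare.

The hardness does not depend on unusual effect modifiers. It is present in ordinary regression specifications.

**Proposition 1.** *For the multiplicative SNMM, it is PSPACE-hard to distinguish the case that every $\mu\in(0,0.99)$ is compatible from the case that no $\mu>0.01$ is compatible, in each of the following settings.*

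*(a) There is one binary covariate per time point, with unrestricted law, and the blips have main effects only: $\theta_k=\psi_k^{T}(1,\bar A_{k-1},\bar L_k)$.*

*(b) The covariate $L_k$ is a binary vector and $\theta_k=\psi L_k^{(1)}$. The covariate law is prescribed: the components of $L_{k+1}$ follow independent main-effects logistic regressions on $(A_k,L_k)$, with coefficients constant over time.*

In (b), the blips and the covariate law are Markov and time-homogeneous, as in the dynamic programming algorithm of Wang et al. (2023). That algorithm therefore depends essentially on the small number of covariate states.

### 3.3 Tractable schemes that admit g-estimation

A scale *admits g-estimation* if, for each $\theta$, there is a function $u_\theta(a,y)$ with the following property. When $A$ is a fair coin and $P(Y=1\mid A=a)=p_a$, the mean of $u_\theta(A,Y)$ is zero exactly when $B(p_0,p_1)=\theta$. This mean is affine in $(p_0,p_1)$, so the property holds if and only if every contour is a straight segment.

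The next proposition shows that no other method of estimation avoids this requirement. Its proof is the mixture argument of Robins and Ritov (1997).

**Proposition 2.** *Fix the law of the binary covariates, and let $\theta(p)$ be any vector-valued function of the risks. Consider a trial in which treatments are fair coins and $L_0$ is uniform on $[0,1]$. Let the risks depend arbitrarily on $L_0$, subject to $\theta$ being constant in $L_0$. If some level set of $\theta(p)$ is not convex, then $\theta$ has no uniformly consistent estimator.*

To state the classification, write $\theta^\pm=\max(\pm\theta,0)$ and
$$
R=\log\frac{p_1}{p_0},\qquad S=\log\frac{1-p_0}{1-p_1},\qquad
\sigma(t,v)=\begin{cases}ve^{t},&t\le0,\\ 1-(1-v)e^{-t},&t\ge0.\end{cases}
$$

**Theorem 2.** *Up to an increasing relabeling of the blip and the irrelevant value $w(0)$, exactly four schemes are tractable and admit g-estimation.*

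| | Scale $B$ | Reference regime | $T_a(\theta,v)$ |
|---|---|---|---|
| (i) | $R$ | treat if $\theta>0$ | $v\exp(a\theta-\theta^+)$ |
| (ii) | $S$ | treat if $\theta<0$ | $1-(1-v)\exp(-a\theta-\theta^-)$ |
| (iii) | $R$ if $p_1\le p_0$, otherwise $S$ | never treat | $\sigma(a\theta,v)$ |
| (iv) | $S$ if $p_1\le p_0$, otherwise $R$ | always treat | $\sigma\{(a-1)\theta,v\}$ |

*Every other scheme that admits g-estimation is subject to Theorem 1(b) and (c).*

Scheme (i) is the multiplicative optimal-regime SNMM for a desirable outcome, and (ii) is the same model after recoding $Y$. Scheme (iii) uses the switch relative risk, and (iv) is the same model after recoding the treatments. The additive optimal-regime SNMM is not in the list, since it has $D(\theta)=(|\theta|,1)$.

### 3.4 Regularity at the g-null

In all four schemes the blips fail to be differentiable at g-null laws. In (i) and (ii), earlier blips involve the maximum or minimum of two equal risks; these are the exceptional laws of Robins (2004). In (iii) and (iv), the scale has a kink along the diagonal, except at risk $1/2$.

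One might hope that a causal parameter not defined through (1) would do better. The next theorem makes no assumption about the form of the parameter. As in Wang et al. (2023), the law of the binary covariates is treated as a separate nuisance parameter, and we hold it fixed. A law is then a vector of $N=2^{2K+1}$ risks, on which the g-null imposes $d=(4^{K+1}-1)/3$ linear constraints.

**Theorem 3.** *Let $\Theta\subseteq\mathbb R^d$ be an open set containing $0$, let $\mathcal N$ be any set, and let $(\theta,\nu)\mapsto p$ be a bijection from $\Theta\times\mathcal N$ to $(0,1)^N$. Suppose that*

*(I) $\theta=0$ if and only if the g-null holds;*

*(II) the level sets of $p\mapsto\theta$ are convex;*

*(III) near each constant risk vector, $p\mapsto\theta$ is continuously differentiable with derivative of rank $d$.*

*Then any deterministic algorithm that computes individual risks from $(\theta,\nu)$ must, on some input, read at least $2^{K-1}$ coordinates of $\theta$.*

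By Proposition 2, condition (II) is necessary for uniformly consistent estimation in a randomized trial. The parameterization of Wang et al. (2023) satisfies (I)–(III), and so must pay the exponential cost. Under (5), the logistic SNMM reads $K+1$ coordinates and violates only (II). The four schemes of Theorem 2 read $K+1$ coordinates and violate only (III).

### 3.5 A smooth parameterization with bounded risks

The remaining option is to give up the requirement that every law be represented. We do this by replacing the maximum in scheme (i) with the familiar softmax rule.

**Theorem 4.** *Let the scale be $R$, and let $\beta\ge1$.*

*(a) Take the $\beta$-Lipschitz rule $w(\theta)=\operatorname{expit}(4\beta\theta)$. Put $c_k=\{1-1/(10\beta)\}^{K+1-k}$. For any $\theta,f^0,f^1$ as in Theorem 1(a) and any $V_0=\mu\in(0,c_0)$, set*
$$
Q_k=\frac{V_ke^{a_k\theta_k}}{1-w(\theta_k)+w(\theta_k)e^{\theta_k}},\qquad
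\eta_k=\frac{Q_k}{c_{k+1}}f_k^1+\Big(1-\frac{Q_k}{c_{k+1}}\Big)f_k^0,\qquad
V_{k+1}=\frac{Q_kf_k^1}{\eta_k}.\tag{6}
$$
*This defines a coherent model that reads $K+1$ blips and admits g-estimation. The map is one-to-one, and its range contains every law whose risks are all below $c_0$. For finite covariate spaces, the map and its inverse are analytic.*

*(b) Let $w$ be any $\beta$-Lipschitz rule. If a coherent model for all blips reads at most $q$ of them, then for every $r\in\{1,\dots,K\}$, each of its g-null laws has risk at most*
$$\Big(1-\frac1{20\beta}\Big)^{K+1-r}+\frac{(K+1)(q+1)}{2^r}.$$

By (a), any $\beta\ge\max\{1,(K+1)/(10\epsilon)\}$ covers all laws with risks below $1-\epsilon$. In (b), if $q$ is polynomial in $K$, we may take $r$ of order $\log K$. Hence, for fixed $\epsilon\le1/2$ and large $K$, a Lipschitz constant of order $K/\epsilon$ is both sufficient and necessary.

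## 4. Estimation

### 4.1 Maximum likelihood estimation

For the schemes of Theorem 2, one may specify separate regression models for $\theta_k$, $\mu$, $f_k^0$ and $f_k^1$, all of which may depend on $L_0$. A subject contributes
$$\prod_{k<K}\eta_k(L_{k+1}\mid H_k,A_k)\;Q_K^{\,Y}(1-Q_K)^{1-Y}$$
to the likelihood. Recursion (4) evaluates this exactly in $O(K)$ steps, without integration, root finding or a Markov assumption. No constraint links the different regression models. The same holds for (6).

For the multiplicative SNMM, one might abandon reparameterization and use constrained maximum likelihood or some other method. Call an estimator *coherent* if, on every data set, its value is the parameter of some law in the model, or a limit of such values. Any estimator obtained by fitting a law in the model is coherent.

**Proposition 3.** *Let $L_0$ and the treatments be fair coins. Given a circuit $x$, consider the multiplicative SNMM with $\theta_k=0$ for $k<K$ and $\theta_K=\psi\{1-L_0+L_0x(H_K)\}$. Let $\mu$ be the reference risk given $L_0=1$, and let $\mathcal P$ consist of the laws in the model with risks in $[0.1,0.9]$.*

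*(a) There is a linear-time estimator of $(\psi,\mu)$ with error $O_p(n^{-1/2})$, uniformly over $K$, $x$ and $\mathcal P$.*

*(b) Unless $\mathrm{NP}=\mathrm{PSPACE}$, no randomized polynomial-time coherent estimator has both errors at most $0.05$ with probability at least $2/3$ throughout $\mathcal P$, at a sample size polynomial in $K$ and the size of $x$.*

Both parameters are thus easy to estimate. The intractable step is guaranteeing that the two estimates do not contradict each other.

### 4.2 Doubly robust estimation

For the schemes of Theorems 2 and 4(a), each $T_a(\theta,\cdot)$ is affine and increasing, and we extend it to the real line. Following Robins (1994, 2004), define
$$U_{K+1}=Y,\qquad U_k=T_{A_k}(\theta_k,\cdot)^{-1}(U_{k+1}).$$
In scheme (i), for example, $U_k=Y\exp\sum_{j\ge k}(\theta_j^+-A_j\theta_j)$. Affine maps commute with expectation, so backward induction in (1) gives $E(U_k\mid H_k,A_k)=V_k(H_k)$.

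Let $\pi_k=P(A_k=1\mid H_k)$. For any functions $d_k,\tilde\pi_k,\tilde V_k$ of $H_k$ for which the expectations exist, it follows that
$$E\sum_kd_k\,(A_k-\tilde\pi_k)(U_k-\tilde V_k)=\sum_kE\,d_k\,(\pi_k-\tilde\pi_k)(V_k-\tilde V_k).$$
The estimating function is therefore unbiased if, at each time, one of the two working functions is correct. The working functions $\tilde V_k$ supplied by (4) or (6) are compatible with every value of the blips. This gives true double robustness in the sense of Wang et al. (2023), at linear cost. The identity does not require differentiability, so confidence sets may be formed by inverting the associated test, as in Robins (2004).

## 5. Discussion

Whether a binary SNMM has a tractable coherent likelihood depends only on its scale and reference rule, through condition (2). When the condition fails, no nuisance parameterization helps. When it holds, an elementary one suffices. Together with g-estimation, the condition leaves four models, and Theorem 3 explains why none of them is regular.

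Our lower bounds are worst-case statements. They do not affect short studies, or Markov models with few covariate states, for which the method of Wang et al. (2023) remains available. Changing the scale or the reference regime also changes the estimand, and a parsimonious model in one scheme need not be parsimonious in another. Theorem 3 concerns exact evaluation with the covariate law held fixed. Theorem 1(c) has neither restriction, but applies to SNMMs only. We have not studied finite-sample performance.

# Supplementary Material

## S1. Contours of a scale

**Lemma S1.** *For $\theta>0$ in the range of $B$, the contour $\{B=\theta\}$ is the graph of a continuous, strictly increasing function $p_1=f(p_0)$ on an interval $(0,b)$, and $f(p_0)\to1$ as $p_0\to b$. For every $\theta$, the map $(p_0,p_1)\mapsto v$ is a homeomorphism from the contour to an open interval $D(\theta)$.*

*Proof.* Consider the set of $p_0$ such that $B(p_0,p_1)>\theta$ for some $p_1$. It is nonempty, open and closed downwards, so it is an interval $(0,b)$. Since $B(p_0,p_0)=0$, each such $p_0$ has a unique solution $f(p_0)\in(p_0,1)$ of $B=\theta$. Other values of $p_0$ have no solution. Continuity and strict monotonicity of $B$ make $f$ continuous and strictly increasing.

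If the limit $y$ of $f$ at $b$ were below one, then $b\le y<1$. The point $(b,y)$ would lie on the contour, which is impossible.

For $\theta<0$, apply the same argument to the scale $-B(p_1,p_0)$. For $\theta=0$, the contour is the diagonal. In all cases both coordinates increase strictly and continuously along the contour, and hence so does $v$. ∎

In particular, $D(0)=(0,1)$ and $T_a(0,v)=v$.

## S2. Proof of Theorem 1

### S2.1 Part (a)

If $V_k\in(0,1)$, condition (2) ensures that $Q_k$ is defined and lies in $(0,1)$. Then $\eta_k$ is a positive density, $V_{k+1}\in(0,1)$, and $\int V_{k+1}\eta_k\,dl=Q_k$. So (4) defines a law.

By the definition of $T$, the pair $\{Q_k(h,0),Q_k(h,1)\}$ has blip $\theta_k(h)$ and weighted mean $V_k(h)$. Backward induction now shows that (1), applied to this law, returns the same $Q_k,\theta_k,V_k$.

Conversely, given a law, compute $Q_k,\theta_k,V_k$ from (1). Equations (4) hold if and only if
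$$f_k^1=\frac{V_{k+1}\eta_k}{Q_k},\qquad f_k^0=\frac{(1-V_{k+1})\eta_k}{1-Q_k},$$
and these are positive densities. The map is therefore a bijection.

For (5), the integral is continuous and strictly increasing in $c$, with limits $0$ and $1$ by dominated convergence. The root exists and is unique, and the same argument applies. ∎

### S2.2 Two lemmas

**Lemma S2.** *Consider the blips (3).*

*(i) If some regime makes $x=1$ for every covariate sequence, then every law with these blips has $\mu\in D(\theta^*)$.*

*(ii) Let the covariates be independent fair coins, and put $\rho=\max_gE_gx$. For any $v^*\in D(\theta^*)$ and $v'\in(0,1)$, there is a law with these covariates and blips such that $\mu=\rho v^*+(1-\rho)v'$. Its function $V_K$ lies between $v^*$ and $v'$, and equals $v^*$ where $x=1$.*

*Proof.* (i) For $k<K$ we have $Q_k(h,0)=Q_k(h,1)=V_k(h)$. Hence $\mu=E_gV_K$ for every $g$. Where $x=1$, the value $V_K$ lies in the interval $D(\theta^*)$, and the claim follows.

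(ii) Put $\rho_K=x$. Let $\rho_k(h,a)$ be the average of $\rho_{k+1}(h,a,l)$ over $l$, and let $\rho_k(h)=\max_a\rho_k(h,a)$. Then $\rho_0=\rho$. Define $M_0=1-\rho$ and
$$M_{k+1}(h,a,l)=M_k(h)\,\frac{1-\rho_{k+1}(h,a,l)}{1-\rho_k(h,a)},$$
taking $M_{k+1}=0$ when the denominator is zero.

By induction, $0\le M_k(h)\le1-\rho_k(h)$. In particular, a zero denominator implies $M_k(h)=0$. Thus $M_{k+1}(h,a,\cdot)$ has mean $M_k(h)$ for both values of $a$, and $M_K=0$ where $x=1$.

Set $V_k=v^*+(v'-v^*)M_k$ and $p(h,a)=T_a\{\theta^*x(h),V_K(h)\}$. These risks are well defined, and (1) returns the stated blips and reference risk. ∎

**Lemma S3.** *Fix $1\le r\le K$. For each $\bar a\in\{0,1\}^r$, let $\theta^{\bar a}$ vanish except at histories whose first $r$ treatments are $\bar a$. Suppose a coherent model for a class containing these blips and $0$ reads at most $q$ blips. Then for each $\nu$ there is an $\bar a$ such that*
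$$|\mu(P_{\theta^{\bar a},\nu})-\mu(P_{0,\nu})|\le(K+1)(q+1)2^{-r}.$$

*Proof.* Simulate one subject under the reference regime, so that the outcome has mean $\mu$. This uses $K+1$ likelihood factors and the $K+1$ blips along the path. It therefore reads at most $(K+1)(q+1)$ blips.

Run the simulation at $(0,\nu)$ and at $(\theta^{\bar a},\nu)$ with the same random numbers. The runs coincide unless the first reads a blip at a history beginning with $\bar a$. Each history begins with at most one $\bar a$. Averaged over $\bar a$, the probability that the runs differ is at most $(K+1)(q+1)2^{-r}$. ∎

### S2.3 Part (b)

Take $r=K$, let $\theta^{\bar a}$ be (3) with $x=1(\bar A_{K-1}=\bar a)$, and choose $\nu$ with $\mu(P_{0,\nu})=v$. By Lemma S2(i), $\mu(P_{\theta^{\bar a},\nu})\in D(\theta^*)$ for every $\bar a$. Lemma S3 gives $\delta\le(K+1)(q+1)2^{-K}$. Together with (a), this also proves the first sentence of the theorem. ∎

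### S2.4 Part (c)

We use the theorem of Shamir (1992): every language in PSPACE has a public-coin interactive proof with perfect completeness (see Arora and Barak, 2009, Chapter 8). Sequential repetition reduces the soundness error on an instance $z$ to $2^{-|z|}$.

Regard the prover's bits as treatments and the verifier's coins as covariates, inserting unused bits so that the two alternate. This gives a polynomial-time map from $z$ to an integer $K$ and a circuit $x(a_0,l_1,\dots,a_{K-1},l_K)$ such that:

* **(Yes)** if $z$ is in the language, some regime makes $x=1$ for every covariate sequence;
* **(No)** otherwise, $\rho\le2^{-|z|}$, with $\rho$ as in Lemma S2.

Here and below we may assume that $|z|$ is large.

In case (Yes), Lemma S2(i) gives $|\mu-v|\ge\delta$ for every compatible $\mu$. In case (No), fix $v^*\in D(\theta^*)$. Then $v'=(v-\rho v^*)/(1-\rho)$ lies in $(0,1)$, and Lemma S2(ii) gives a law with $\mu=v$. This proves hardness.

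Now suppose a polynomial-time coherent model attains every compatible reference risk to within $\delta/3$. Given $\nu$, we can estimate $\mu(P_{\theta^x,\nu})$ to within $\delta/4$, with high probability, by simulating the reference regime. The treatments chosen at zero blips do not affect $\mu$, and the constant $w(\theta^*)$ may be replaced by a fixed rational approximation.

Accept if the estimate is within $2\delta/3$ of $v$. In case (No), some $\nu$ is accepted with high probability. In case (Yes), every $\nu$ is rejected with high probability. The complement of every PSPACE language is thus in MA. Since PSPACE is closed under complement, $\mathrm{MA}=\mathrm{PSPACE}$. ∎

## S3. Proof of Proposition 1

**Lemma S4.** *In the multiplicative SNMM with finite covariate spaces, fix the blips and the covariate law, and put $W=\sum_kA_k\theta_k(H_k)$. The compatible reference risks form the interval $(0,C)$, where $C=\min_gE_ge^{-W}$.*

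*Proof.* By (1), $\mu=E_g(Ye^{-W})<E_ge^{-W}$ for every $g$.

For the converse, put $C_K(h,a)=1$ and
$$C_k(h)=\min_ae^{-a\theta_k(h)}C_k(h,a),\qquad C_{k-1}(h,a)=\sum_lC_k(h,a,l)\,\eta_{k-1}(l\mid h,a).$$
Then $C_0=C$. Given $V_0=\mu\in(0,C)$, set
$$Q_k(h,a)=e^{a\theta_k(h)}V_k(h),\qquad V_{k+1}(h,a,l)=Q_k(h,a)\,\frac{C_{k+1}(h,a,l)}{C_k(h,a)}.$$
By induction, $0<V_k(h)<C_k(h)$ and $0<Q_k(h,a)<C_k(h,a)$. Hence $p=Q_K$ lies in $(0,1)$, and (1) holds. ∎

Take the circuit $x$ of Section S2.4, rename its horizon $r$, and put $t=|z|$.

*Part (a).* By De Morgan's laws, we may assume that the circuit consists of two-input AND and OR gates applied to literals. Starting at time $r$, add one time point for each literal and each gate, in topological order. Write $\alpha_u$ for the treatment at the time assigned to node $u$. Give $u$ the following penalty.

| Node $u$ | Penalty |
|---|---|
| input variable $y$ | $\alpha_u(1-y)$ |
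| negation of input variable $y$ | $\alpha_uy$ |
| AND of nodes $i,j$ | $\alpha_u(2-\alpha_i-\alpha_j)$ |
| OR of nodes $i,j$ | $\alpha_u(1-\alpha_i-\alpha_j)+\alpha_i\alpha_j$ |

Each penalty is a nonnegative integer. All of them vanish if every $\alpha_u$ equals the value of its node. Conversely, if all vanish, then by induction no $\alpha_u$ exceeds the value of its node.

Let $W=t(\alpha_{\rm out}-\text{sum of penalties})$. Every monomial of $W$ is a treatment, or a treatment multiplied by one earlier variable. Thus $W=\sum_kA_k\theta_k$ for main-effects blips $\theta_k$.

In case (Yes), some regime attains $W=t$ for every covariate sequence, so $C\le e^{-t}$ for every covariate law. In case (No), take fair-coin covariates. Since $x=0$ implies $W\le0$, we have $C\ge1-\rho$. Lemma S4 gives the claim.

*Part (b).* Let one component of $L_k$ be a fresh fair coin, which plays the role of $l_k$. First update the other components deterministically from $(A_{k-1},L_{k-1})$, as follows.

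Two shift registers store the recent treatments and coins, so that $L_r$ contains the input of $x$. A third register, started at $(1,0,\dots,0)$ and fed with zeros, serves as a clock. Arrange the circuit in $s$ layers and give each gate a component, so that layer $i$ holds its correct values at time $r+i$. Finally, let $L^{(1)}$ start at zero and be updated as the AND of the output gate and the clock bit for time $r+s$. It equals $x$ at time $K=r+s+1$, and zero earlier.

Each update is a linear threshold function that does not depend on time. Replace it by a logistic regression with coefficients large enough that, under any regime, all updates are correct with probability at least $1-e^{-t}$. By the union bound, coefficients of polynomial size suffice.

Take $\psi=t$, so that $W\ge0$. In case (Yes), following the winning regime and treating at time $K$ gives $C\le2e^{-t}$. In case (No), update errors carry no information about future coins, so $x=1$ still has probability at most $\rho$ under every regime. Hence $C\ge1-\rho-e^{-t}$. Lemma S4 gives the claim. ∎

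## S4. Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* Choose $p,p'$ and $\lambda\in(0,1)$ such that $\theta(p)=\theta(p')\ne\theta(p'')$, where $p''=\lambda p+(1-\lambda)p'$. Divide $[0,1]$ into $m$ equal cells. Independently for each cell, assign the risks $p$ with probability $\lambda$, and $p'$ otherwise. Every resulting law has parameter $\theta(p)$.

Given that $n$ subjects fall in distinct cells, the mixture distribution of their data is the same as when the risks equal $p''$ everywhere. The total variation distance between the two sampling distributions is therefore at most $n^2/(2m)$. Since $m$ is arbitrary, no test distinguishes $\theta(p)$ from $\theta(p'')$ uniformly, at any sample size. ∎

*Proof of Theorem 2.* By Theorem 1, we must find the free schemes with straight contours. Let $\theta>0$ and $w=w(\theta)$. By Lemma S1, the contour is the segment from $(0,y)$ to $(b,1)$, with $0\le y<1$ and $0<b\le1$. It is not the diagonal, so $(y,b)\ne(0,1)$. We have
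$$D(\theta)=\big(wy,\;1-(1-w)(1-b)\big).$$
This equals $(0,1)$ in exactly two cases:

* $w=1$, $y=0$ and $b<1$, so that the segment is a contour of $R$;
* $w=0$, $b=1$ and $y>0$, so that the segment is a contour of $S$.

A segment of the first kind lies below any segment of the second kind at $p_0=0$, and above it at its own right endpoint. The two therefore cross inside the square. Distinct contours are disjoint, so the same case holds for all $\theta>0$. The contours cover the triangle $\{p_1>p_0\}$. On this triangle, either $B$ is an increasing function of $R$ and $w=1$, or $B$ is an increasing function of $S$ and $w=0$.

Exchanging the treatment labels gives the corresponding statement on $\{p_1<p_0\}$. There, either $B$ is an increasing function of $R$ and $w=0$, or $B$ is an increasing function of $S$ and $w=1$.

The four combinations are (i)–(iv). Each has straight contours, and the formulas for $T_a$ show that each is free. ∎

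## S5. Proof of Theorem 3

Let $Z$ be the space of $p\in\mathbb R^N$ for which $E_gp$ does not depend on $g$. If $\gamma_k$ are the additive blips of $p$, with "never treat" as the reference, then
$$E_gp-E_{\bar0}\,p=E_g\sum_kA_k\gamma_k(H_k).$$
The covariate law is positive, so $Z$ is the common kernel of these $d$ linear functionals. They are independent, because $p=\sum_ka_k\gamma_k(h_k)$ has blips $\gamma$. Thus $Z$ has codimension $d$.

Write $F(\theta,\nu)$ for the parameterization and $\mathbf 1$ for the vector of ones. Call a full sequence of treatments and covariates a *path*.

*Step 1: the coordinates read near the corners.* By (I) and surjectivity, for each $m\ge2$ there are $\nu_m^1$ and $\nu_m^0$ such that
$$F(0,\nu_m^1)=(1-1/m)\mathbf 1,\qquad F(0,\nu_m^0)=(1/m)\mathbf 1.$$
For $y\in\{0,1\}$ and each path $i$, record the set of coordinates that the algorithm reads when it computes risk $i$ at $(0,\nu_m^y)$. There are finitely many possibilities. We may therefore pass to a subsequence of $m$ along which every such set is constant, and denote it by $I^y(i)$.

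*Step 2: level sets near the null.* Fix a coordinate $j$, with unit vector $e_j$. By (III) and the implicit function theorem, there are differentiable curves $p_{1/3}(s)$ and $p_{2/3}(s)$, defined for small $|s|$, with
$$p_t(0)=t\mathbf 1,\qquad \theta\{p_t(s)\}=se_j.$$
Let $J_s$ be the derivative of $p\mapsto\theta$ at $p_{1/3}(s)$, and put $J=J_0$. Then $J_s\to J$ as $s\to0$. By (I), $Z\subseteq\ker J$, and comparing dimensions gives $Z=\ker J$.

By (II), the segment from $p_{1/3}(s)$ to any other point of the level set $\{\theta=se_j\}$ stays in that set. Differentiating along it shows that $J_sp$ is constant on the level set, and hence on its affine hull. This hull is closed, and it contains the points
$$
\begin{aligned}
p_1(s)&=2p_{2/3}(s)-p_{1/3}(s)=\mathbf 1+sb_1+o(s),\\
p_0(s)&=2p_{1/3}(s)-p_{2/3}(s)=sb_0+o(s),
\end{aligned}
$$
where the expansions define $b_1$ and $b_0$. Since $p_{1/3}=(2p_0+p_1)/3$, we have
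$$J(2b_0+b_1)/3=e_j\ne0.\tag{S1}$$

*Step 3: an unread coordinate.* Suppose that, for some treatment sequence $\bar a\in\{0,1\}^{K+1}$, no path $i$ with treatments $\bar a$ has $j\in I^1(i)$. We show that $Jb_1=0$.

On these paths, the algorithm sees the same values at $(se_j,\nu_m^1)$ as at $(0,\nu_m^1)$, so it returns $1-1/m$. For fixed $s$, let $\mathbf 1-u_s$ be a limit point of $F(se_j,\nu_m^1)$ along the subsequence. Then $u_s\ge0$, and $u_s$ vanishes on the paths with treatments $\bar a$. The point $\mathbf 1-u_s$ lies in the affine hull of Step 2, so $J_s\{\mathbf 1-u_s-p_1(s)\}=0$. As $s\to0$, this gives
$$J(u_s+sb_1)=o(|s|+\|u_s\|).\tag{S2}$$

We use the norm $\|u\|=\sum_{\bar a'}E_{\bar a'}|u|$, where the sum is over all static regimes. Define the linear functional
$$\Lambda(u)=\sum_{\bar a'}\big(E_{\bar a'}u-E_{\bar a}u\big).$$
It vanishes on $Z=\ker J$, so it factors through $J$. Also $\Lambda(u_s)=\|u_s\|$, because $u_s\ge0$ and $E_{\bar a}u_s=0$. Thus (S2) implies
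$$\|u_s\|+s\Lambda(b_1)=o(|s|+\|u_s\|).$$
If $\Lambda(b_1)\ne0$, this fails when $s$ has the sign of $\Lambda(b_1)$. Hence $\Lambda(b_1)=0$, and then $\|u_s\|=o(|s|)$. Dividing (S2) by $s$ gives $Jb_1=0$.

The same argument applies at the other corner. If, for some $\bar a$, no path with treatments $\bar a$ has $j\in I^0(i)$, let $u_s$ be a limit point of $F(se_j,\nu_m^0)$. Then (S2) holds with $-b_0$ in place of $b_1$, and so $Jb_0=0$.

*Step 4: counting.* By (S1), $Jb_0$ and $Jb_1$ cannot both vanish. For each $j$ there is therefore a $y$ such that each of the $2^{K+1}$ treatment sequences has a path $i$ with $j\in I^y(i)$. Summing over $j$,
$$\sum_i\big(|I^0(i)|+|I^1(i)|\big)\ge2^{K+1}d.$$
The left side involves $2N=2^{2K+2}$ sets. One of them has at least $d/2^{K+1}\ge2^{K-1}$ elements, since $d\ge4^K$. ∎

## S6. Proof of Theorem 4

On the contour $R=\theta$, let $\omega$ be the weight that the reference rule puts on the smaller risk. Then
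$$v=\{1-\omega(1-e^{-|\theta|})\}\max(p_0,p_1).\tag{S3}$$

*Part (a).* Here $\omega\le e^{-4\beta|\theta|}$, so
$$\omega(1-e^{-|\theta|})\le|\theta|e^{-4\beta|\theta|}\le\frac1{4e\beta}<\frac1{10\beta}.$$
By the algebraic identity (S3), $V_k<c_k$ implies $Q_k<c_{k+1}$ in (6). Then $\eta_k$ is a positive density, $V_{k+1}<c_{k+1}$, and $\int V_{k+1}\eta_k\,dl=Q_k$. Since $c_{K+1}=1$, recursion (6) defines a law. As in Section S2.1, this law has blips $\theta$ and reference risk $\mu$.

Conversely, take a law for which (1) gives $V_k<c_k$ for all $k\le K$. Then (6) holds if and only if
$$f_k^1=\frac{V_{k+1}\eta_k}{Q_k},\qquad f_k^0=\frac{(c_{k+1}-V_{k+1})\eta_k}{c_{k+1}-Q_k},$$
and these are positive densities. Each $V_k$ is an average of risks and $c_0\le c_k$, so every law with risks below $c_0$ is included. Both directions are compositions of analytic operations with nonzero denominators. The contours of $R$ are straight, so the scheme admits g-estimation.

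*Part (b).* Put $\theta^*=1/(4\beta)$ if $w(0)\le1/2$, and $\theta^*=-1/(4\beta)$ otherwise. The Lipschitz condition gives $\omega\ge1/4$ at $\theta^*$. Since $1-e^{-t}\ge7t/8$ for $0\le t\le1/4$, the factor in (S3) is at most
$$1-\frac7{128\beta}\le1-\frac1{20\beta}.$$

For $\bar a\in\{0,1\}^r$, let $\theta^{\bar a}$ equal $\theta^*$ at all histories of times $r,\dots,K$ whose first $r$ treatments are $\bar a$, and zero elsewhere. For any law with these blips, backward induction gives $V_r\le\{1-1/(20\beta)\}^{K+1-r}$ at such histories. The blips before time $r$ vanish, so $\mu=E_{\bar a}V_r$ obeys the same bound. Lemma S3 completes the proof. ∎

## S7. Proof of Proposition 3

*Part (a).* The blips before time $K$ vanish and $A_K$ is a fair coin. Hence
$$\mu=E(Y\mid L_0=1,A_K=0),\qquad e^\psi=\frac{E(Y\mid L_0=0,A_K=1)}{E(Y\mid L_0=0,A_K=0)}.$$
Each conditioning event has probability $1/4$, and each mean is at least $0.1$. Sample proportions give the result.

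*Part (b).* Take $x$ from Section S2.4. Simulate $n$ subjects with fair-coin covariates and treatments, giving them risk $0.4\times2^{A_K}$ when $L_0=0$ and risk $0.7$ when $L_0=1$. Run the estimator on these data.

In case (Yes), Lemma S2(i) with $\theta^*=\psi$ shows that every law in the model has $\mu e^\psi<1$. By coherence, $\hat\mu e^{\hat\psi}\le1$ on every run.

In case (No), apply Lemma S2(ii) in the stratum $L_0=1$, with $\theta^*=\log2$, $v^*=0.4$ and $v'=0.7$. Keep the simulated risks in the stratum $L_0=0$. The resulting law lies in $\mathcal P$, and has $\psi=\log2$ and $\mu=0.7-0.3\rho$.

In the stratum $L_0=1$, this law satisfies $|p-0.7|\le0.7-V_K$. The right side has mean $0.3\rho$. The simulated sample is therefore within total variation distance $n2^{-|z|}$ of a sample from this law. Since $n$ is polynomial in $|z|$, with probability above $1/2$ we have
$$\hat\mu e^{\hat\psi}\ge0.64\times2e^{-0.05}>1.2.$$

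The random bits of a run with $\hat\mu e^{\hat\psi}>1.2$ thus form a certificate for case (No) that can be checked in polynomial time. No such certificate exists in case (Yes). Hence $\mathrm{NP}=\mathrm{PSPACE}$. ∎
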